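\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Es}{E_{\mathrm{soft}}}
\newcommand{\Eh}{E_{\mathrm{hard}}}

\begin{document}
\title{The Exact Price of Thresholding in the Monotone Calibration of Multiclass Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how far two results on binary calibration extend to $K$ classes. Gokcesu and Gokcesu showed that a threshold minimizes the classification error among all monotone maps from scores to probabilities, and that it can be updated in logarithmic time. We call a multiclass map monotone if the probability of each class is nondecreasing in that class's score margins. For every $K$ and every error level of the best soft monotone map, we find the exact worst-case error of the best hard one. In particular, the worst ratio of the two errors is $K/2$ and the worst difference is $1-\sqrt{2/K}$. One explicit piecewise linear map gives all of these lower bounds. The factor $K/2$ remains exact for nonnegative linear losses. We also show that, for fixed $K\geq3$, maintaining the optimum over $N$ samples takes $\Theta(N^{K-2})$ amortized comparisons per sample in a multiclass comparison model.
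\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
A classifier usually produces scores, which a separate calibration step turns into class probabilities \cite{platt,zadrozny,guo}. This step has to be constrained, or it will memorize the calibration set. The standard constraint is monotonicity: stronger evidence for a class should not make that class less probable.

\subsection{Calibration to Minimize Classification Error}
Gokcesu and Gokcesu \cite{gg} study the binary monotone map with the least classification error, where a map errs with the probability that it gives to the wrong class. They obtain two results.
\begin{itemize}
\item Soft maps have no advantage. A hard threshold is optimal, also under class weights, sample weights and general linear losses.
\item An optimal threshold and its loss can be maintained in $O(\log N)$ time per incoming sample.
\end{itemize}
With $K$ classes, the counterpart of a threshold adds a bias to each score and predicts the largest sum. We ask how much this rule can lose against a soft monotone map, and what it costs to keep it optimal.

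\subsection{Literature Review}
\subsubsection{Multiclass Calibration}
Bias vectors appear in logit adjustment \cite{menon} and define the ROC surfaces of Berta, Bach and Jordan \cite{berta}. The latter work extends isotonic regression by preserving such surfaces, and Bao, Eshraghi and Wang \cite{bao} extend it through cyclic monotonicity. These extensions aim at probability estimation. We are not aware of an earlier bound on the error of hard against soft monotone calibration for $K\geq3$.

\subsubsection{Choice Models and Mechanisms}
Our monotone maps are the translation invariant choice rules whose alternatives are substitutes, and mixtures of thresholds are the additive random utility models. Several larger classes of choice rules are known to separate from random utility once there are enough alternatives \cite{hofbauer,feng}. Those separations are qualitative. For hard maps, our condition is a form of the positive association of differences in Roberts' theorem \cite{roberts}. In pricing, lotteries are useless for one good but can gain an unbounded factor for several \cite{briest,hart}. The constraint there is cyclic monotonicity, which we discuss in Section~\ref{sec:cyclic}.

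\subsubsection{Hypergraph Covers}
Lov\'asz \cite{lovasz} proved that the cover number of a $K$-partite $K$-uniform hypergraph is at most $K/2$ times its fractional cover number. Aharoni, Holzman and Krivelevich \cite{ahk} proved that this is tight. We use both ideas. Our rounding extends that of Lov\'asz, and the conflicts in our example follow the pattern of \cite{ahk}. Their example alone does not give a calibration lower bound: the hypergraph must come from score vectors, and the fractional cover from one map that is monotone on all of $\R^K$. Conflict hypergraphs have also been used for adversarial classification \cite{dai}.

\subsection{Contributions}
Define the continuous, nondecreasing and concave function
\begin{align}
F_K(\epsilon)=\begin{cases}
K\epsilon/2,& 0\leq\epsilon\leq 1/K,\\
1-1/(2K\epsilon),& 1/K\leq\epsilon\leq 1/2,\\
1-1/K,& 1/2\leq\epsilon\leq1.
\end{cases}\label{eq:F}
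\end{align}
We show that if a soft monotone map has error $\epsilon$, then some threshold has error at most $F_K(\epsilon)$. Our main result is an example showing that this is tight for every $K$ and $\epsilon$. For instance, with $200$ classes, a soft monotone map can have accuracy $95\%$ while no hard monotone map exceeds $5.01\%$. We then extend the factor $K/2$ to linear losses. At $K=2$, these bounds recover the optimality theorems of \cite{gg}. Finally, we give matching bounds on the number of comparisons needed for sequential calibration when $K\geq3$.

\section{Optimal Monotone Transform for Multiclass Classification is Not a Thresholding Function}\label{sec:error}
In this section, we prove that \eqref{eq:F} is the exact trade-off between soft and hard maps.

\subsection{Problem Definition}
Let $K\geq2$ and $[K]=\{1,\ldots,K\}$. Let $\Delta\subset\R^K$ be the probability simplex, with vertices $e_1,\ldots,e_K$. The setting is as follows.
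\begin{enumerate}
\item Sample $n\in\{1,\ldots,N\}$ has a label $y_n\in[K]$ and a score vector $x^n\in\R^K$.
\item It has a weight $\beta_n\geq0$, where $\sum_n\beta_n=1$. Class weights are a special case.
\item A map $C:\R^K\to\Delta$ has error $\ell_n=1-C_{y_n}(x^n)$ on sample $n$, and total error $E(C)=\sum_n\beta_n\ell_n$.
\end{enumerate}

\begin{definition}\label{def:mono}
Write $x\preceq_k x'$ if $x_k-x_j\leq x'_k-x'_j$ for all $j$. A map $C$ is \emph{monotone} if, for every $k$,
\begin{align*}
x\preceq_k x'\quad\Longrightarrow\quad C_k(x)\leq C_k(x').
\end{align*}
It is \emph{hard} if all of its values are vertices of $\Delta$.
\end{definition}
Equivalently, adding a constant to all scores changes nothing, and raising one score never raises the probability of another class. For $K=2$, this says that $C_2$ is a nondecreasing function of $x_2-x_1$, which is the class studied in \cite{gg}.

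\begin{definition}
$\Es$ is the infimum of $E(C)$ over the monotone maps, and $\Eh$ is its minimum over the hard monotone maps.
\end{definition}
The \emph{threshold} with bias $b\in\R^K$ is the hard monotone map that predicts the smallest $k$ maximizing $x_k+b_k$. A softmax with any common temperature and any bias is a mixture of thresholds, obtained by adding Gumbel noise to $b$. Its error is therefore at least $\Eh$, and our lower bounds apply to it too.

\subsection{Conflicts Between Samples}
Take distinct classes $k_1,\ldots,k_r$, where $r\geq2$, and put $k_{r+1}=k_1$. For samples $n_1,\ldots,n_r$, consider the cyclic sum of margins
\begin{align}
\sum_{i=1}^r\left(x^{n_i}_{k_i}-x^{n_i}_{k_{i+1}}\right).\label{eq:cycle}
\end{align}
\begin{definition}
The samples $n_1,\ldots,n_r$ form a \emph{conflict} if their labels $k_i=y_{n_i}$ are distinct and \eqref{eq:cycle} is at most $0$.
\end{definition}

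\begin{lemma}\label{lem:conflict}
For every monotone map and every conflict, $\sum_{i=1}^r\ell_{n_i}\geq1$.
\end{lemma}
\begin{proof}
Let $x,c\in\R^K$ and $k\in[K]$. Suppose that $J\subseteq[K]\setminus\{k\}$ and $x_k-x_j\leq c_k-c_j$ for all $j\in J$. We first show that
\begin{align}
1-C_k(x)\geq\sum_{j\in J}C_j(c).\label{eq:meet}
\end{align}
Shift $x$ by a constant so that $x_k=c_k$. Then $x_j\geq c_j$ on $J$. The coordinatewise minimum $v$ of $x$ and $c$ satisfies $x\preceq_k v$, and $c\preceq_j v$ for $j\in J$. Since $C_k(v)+\sum_{j\in J}C_j(v)\leq1$, we obtain \eqref{eq:meet}.

Let $d_i$ be the $i$th term of \eqref{eq:cycle}. Since $\sum_id_i\leq0$, we can choose $c_{k_1},\ldots,c_{k_r}$ with $c_{k_i}-c_{k_{i+1}}\geq d_i$ for all $i$. Choose each remaining $c_j$ so low that $c_{k_1}-c_j\geq x^{n_1}_{k_1}-x^{n_1}_j$. Let $J_i=\{k_{i+1}\}$ for $i\geq2$, and let $J_1$ consist of $k_2$ and the classes outside the cycle. These sets partition $[K]$. Summing \eqref{eq:meet} over the triples $(x^{n_i},k_i,J_i)$ gives $\sum_i\ell_{n_i}\geq\sum_jC_j(c)=1$.
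\end{proof}

\begin{lemma}\label{lem:feasible}
If a set $S$ of samples contains no conflict, then some threshold classifies all of $S$ correctly.
\end{lemma}
\begin{proof}
We use the standard argument for difference constraints. For each $n\in S$ and $j\neq y_n$, draw an arc from $y_n$ to $j$ of length $x^n_{y_n}-x^n_j-\gamma$. Since there is no conflict, all simple cycles have positive length for a small enough $\gamma>0$. Let $b_j$ be the least length of a possibly empty walk ending at $j$. Then $b_j\leq b_{y_n}+x^n_{y_n}-x^n_j-\gamma$, so $y_n$ is the unique maximizer of $x^n+b$.
\end{proof}

By Lemma~\ref{lem:conflict}, the samples that a hard monotone map classifies correctly contain no conflict. Hence, $\Eh$ is attained by a threshold, and $1-\Eh$ is the largest weight of a conflict-free set.

\subsection{Rounding a Soft Map to a Threshold}
For $m=K$, the next lemma is the continuous form of the device in Lov\'asz's proof \cite{lovasz}. The whole curve \eqref{eq:F} requires every real $m$. We write $a^+=\max\{a,0\}$.

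\begin{lemma}\label{lem:coupling}
For every real $m\in[2,K]$, there is a random $q\in\Delta$ such that, for all $k\in[K]$ and $t\geq0$,
\begin{align*}
\Pr(q_k>t)=\frac mK\left(1-\frac{mt}2\right)^+.
\end{align*}
\end{lemma}
\begin{proof}
We construct a random list of at most $\lceil m\rceil$ numbers in $[0,1]$ with sum $m/2$ and density $m$. Here, the density is the function whose integral over a set is the expected number of entries in that set. To obtain $q$, divide the list by $m/2$, pad it with zeros to length $K$ and permute it uniformly.

Let $U$ be uniform on $[0,1]$. The list $(U,1-U)$ works for $m=2$, and appending it to a list for $m$ gives a list for $m+2$. It remains to treat $m=2+2s$ with $0<s<1$. The following lists have sum $1+s$:
\begin{align*}
A_2&=\big(s+(1-s)U,\ 1-(1-s)U\big),\\
A_3&=\big(1-U,\ sU,\ s+(1-s)U\big),\\
A_4&=\big(U,\ 1-U,\ sU,\ s-sU\big).
\end{align*}
Their densities are
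\begin{align*}
\begin{array}{c|ccc}
&A_2&A_3&A_4\\\hline
(0,s)&0&1+1/s&2+2/s\\
(s,1)&2/(1-s)&1+1/(1-s)&2
\end{array}
\end{align*}
If $s\leq1/2$, use $A_3$ with probability $2s$ and $A_2$ otherwise. If $s>1/2$, use $A_3$ with probability $2-2s$ and $A_4$ otherwise. In each case, the length is at most $\lceil m\rceil$ and the density is $2+2s$ on both intervals.
\end{proof}

\begin{theorem}\label{thm:upper}
Every data set satisfies $\Eh\leq F_K(\Es)$.
\end{theorem}
\begin{proof}
Let $C$ be monotone with error $\epsilon$. Draw $q$ from Lemma~\ref{lem:coupling} and let $S=\{n:\ell_n<q_{y_n}\}$. The errors of samples in $S$ with distinct labels sum to less than $1$. By Lemmas~\ref{lem:conflict} and~\ref{lem:feasible}, some threshold classifies all of $S$ correctly. Taking the expected weight of $S$ gives
\begin{align*}
1-\Eh\geq\sum_n\beta_n\frac mK\left(1-\frac{m\ell_n}2\right)=\frac mK\left(1-\frac{m\epsilon}2\right).
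\end{align*}
Choose $m=K$ if $\epsilon\leq1/K$, and $m=1/\epsilon$ if $1/K\leq\epsilon\leq1/2$. For $\epsilon\geq1/2$, always predict the heaviest class instead. This proves $\Eh\leq F_K(\epsilon)$. Now let $\epsilon$ tend to $\Es$.
\end{proof}

\subsection{A Soft Map That Thresholds Cannot Match}
We place a bar one unit below the largest score and visit the classes in the order $1,\ldots,K$. A class whose score is above the bar lifts the bar to that score. Its probability is the height of the lift. Formally, let
\begin{align*}
M_0(x)&=\max_jx_j-1,\\
M_k(x)&=\max\{M_{k-1}(x),x_k\},\\
R_k(x)&=M_k(x)-M_{k-1}(x).
\end{align*}

\begin{lemma}\label{lem:record}
$R$ is a monotone map from $\R^K$ to $\Delta$.
\end{lemma}
\begin{proof}
The $R_k$ are nonnegative and sum to $M_K-M_0=1$. Moreover, $R_k=(x_k-M_{k-1})^+$, and
\begin{align*}
x_k-M_{k-1}=\min\Big\{1+\min_{j\in[K]}(x_k-x_j),\ \min_{j<k}(x_k-x_j)\Big\},
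\end{align*}
where an empty minimum is $+\infty$. This is a nondecreasing function of the margins $x_k-x_j$.
\end{proof}

For $k\in[K]$ and $t\in[0,1]$, let the sample $(k,t)$ have label $k$ and score vector
\begin{align*}
(\underbrace{0,\ldots,0}_{k-1},\ 1-t,\ \underbrace{1,\ldots,1}_{K-k}).
\end{align*}

\begin{lemma}\label{lem:stairs}
The error of $R$ on $(k,t)$ is $t$. If a hard monotone map is correct on samples $(k_1,t_1),\ldots,(k_r,t_r)$ with distinct labels, then $\sum_it_i\leq1$, with strict inequality if $r\geq2$.
\end{lemma}
\begin{proof}
On $(k,t)$, we have $M_{k-1}=0$, so $R_k=1-t$. The second claim is trivial for $r=1$. Otherwise, order the labels so that $k_1<\cdots<k_r$. The $i$th term of \eqref{eq:cycle} is $-t_i$ for $i<r$, and the last term is $1-t_r$. Their sum $1-\sum_it_i$ must be positive by Lemma~\ref{lem:conflict}.
\end{proof}

\begin{lemma}\label{lem:data}
For $0<T\leq1$ and an integer $L\geq1$, let $D(T,L)$ consist of the $KL$ equally weighted samples
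\begin{align*}
\big(k,\ T(i-\tfrac12)/L\big),\qquad k\in[K],\ i\in[L].
\end{align*}
On this data set,
\begin{align*}
E(R)=\frac T2,\qquad \Eh\geq1-\frac1{KT}-\frac1{2L}.
\end{align*}
\end{lemma}
\begin{proof}
The average of $t$ is $T/2$, which gives $E(R)$. Suppose that a hard monotone map is correct on $a_k$ samples of class $k$. If $a_k>0$, one of them has $t\geq T(a_k-\frac12)/L$. Applying Lemma~\ref{lem:stairs} to these samples gives $\sum_ka_k\leq L/T+K/2$. Dividing by $KL$ bounds the accuracy.
\end{proof}

\begin{theorem}\label{thm:main}
For every $K\geq2$ and $\epsilon\in[0,1]$, the supremum of $\Eh$ over the data sets with $\Es\leq\epsilon$ is $F_K(\epsilon)$. Moreover,
\begin{align*}
\sup_{\Es>0}\frac{\Eh}{\Es}=\frac K2,\quad \sup\,(\Eh-\Es)=1-\sqrt{\frac2K}.
\end{align*}
The suprema are the same for equally weighted samples.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} bounds the first supremum from above. For the lower bound, we use Lemma~\ref{lem:data} with $L\to\infty$.
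\begin{itemize}
\item If $\epsilon\geq1/2$, take $D(1,L)$.
\item If $1/K\leq\epsilon\leq1/2$, take $D(2\epsilon,L)$.
\item If $\epsilon\leq1/K$, give total weight $K\epsilon$ to $D(2/K,L)$ and the rest to the sample $(1,0)$. Then $E(R)=\epsilon$ and $\Eh\geq(1-1/L)K\epsilon/2$.
\end{itemize}
For rational $\epsilon$, the last weights can be realized by repeating samples. The continuity of $F_K$ covers the other values.

By concavity, $F_K(\epsilon)\leq K\epsilon/2$, with equality at $\epsilon=1/K$. This gives the ratio. The concave function $F_K(\epsilon)-\epsilon$ is largest at $\epsilon=1/\sqrt{2K}\in[1/K,1/2]$, where it equals $1-\sqrt{2/K}$. This gives the difference.
\end{proof}

One could instead harden $R$ by predicting its most probable class. This rule is perfect on $D(1/2,L)$, where every hard monotone map has accuracy at most $2/K+1/(2L)$. Thus, for $K\geq3$, the most probable class of a monotone map need not be a monotone decision, and it can be far more accurate than every threshold.

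\subsection{Working Example}
For $K=3$, the data set $D(1,1)$ is
\begin{align*}
\begin{array}{c|c|c}
y&x&R(x)\\\hline
1&(0.5,\ 1,\ 1)&(0.5,\ 0.5,\ 0)\\
2&(0,\ 0.5,\ 1)&(0,\ 0.5,\ 0.5)\\
3&(0,\ 0,\ 0.5)&(0.5,\ 0,\ 0.5)
\end{array}
\end{align*}
Every two samples conflict, so $\Eh=2/3$, while $E(R)=1/2$. The gap does not depend on ties. With $t=0.6$ in place of $0.5$, the conflicts are strict and $E(R)=0.6$ is still below $2/3$.

\section{The Price of Thresholding for Linear Losses is Also $K/2$}
In this section, we let every sample assign its own cost to every prediction.

\subsection{Problem Definition}
\begin{definition}
Given loss vectors $z^n\in[0,\infty)^K$, the linear loss of a map $C$ is $Z(C)=\sum_n\sum_kz^n_kC_k(x^n)$.
\end{definition}
Signed losses take this form after subtracting $\min_kz^n_k$ from each coordinate of $z^n$, which does not change the minimizers. The classification error is the case $z^n_k=\beta_n$ for $k\neq y_n$ and $z^n_{y_n}=0$.

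\subsection{Rounding for Linear Losses}
The proof of Theorem~\ref{thm:upper} does not control which wrong class is predicted. For that, we use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{kkm}: if $V_1,\ldots,V_K\subseteq\Delta$ are closed and every $\lambda\in\Delta$ lies in some $V_k$ with $\lambda_k>0$, then the $V_k$ have a common point.

\begin{lemma}\label{lem:kkm}
Let $C$ be monotone and $q\in\Delta$. There is a bias $b$ such that, for every $n$, each maximizer $k$ of $x^n+b$ satisfies $C_k(x^n)\geq q_k$.
\end{lemma}
\begin{proof}
Fix $W>K\max_{n,j,k}|x^n_j-x^n_k|$. Let $V_k$ be the set of $\lambda\in\Delta$ such that $k$ maximizes $x^n+W\lambda$ for some $n$ with $C_k(x^n)<q_k$. These sets are closed. Every $\lambda$ has a coordinate that is at least $1/K$, so $\lambda\in V_k$ forces $\lambda_k>0$.

Suppose that the $V_k$ cover $\Delta$. Then they have a common point $\lambda$. Put $c=-W\lambda$. For every $k$, there is an $n$ with $c\preceq_kx^n$ and $C_k(x^n)<q_k$. Hence, $C_k(c)<q_k$ for all $k$, although both vectors sum to $1$. Therefore, some $\lambda$ lies in no $V_k$, and we take $b=W\lambda$.
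\end{proof}

\begin{theorem}\label{thm:linear}
For every monotone $C$ and all $x^1,\ldots,x^N$, there is a random threshold $H$ such that
\begin{align}
\Pr\big(H(x^n)=e_k\big)\leq\frac K2\,C_k(x^n)\quad\text{for all }n,k.\label{eq:dom}
\end{align}
Consequently, for any loss vectors, some threshold has loss at most $\frac K2Z(C)$. Neither statement holds with a smaller factor.
\end{theorem}
\begin{proof}
Draw $q$ from Lemma~\ref{lem:coupling} with $m=K$, so that each $q_k$ is uniform on $[0,2/K]$. Take the bias from Lemma~\ref{lem:kkm}. It can be chosen as a function of the finite set $\{(n,k):C_k(x^n)<q_k\}$, so it is measurable. The left side of \eqref{eq:dom} is at most $\Pr(q_k\leq C_k(x^n))$, which proves \eqref{eq:dom}. Multiplying by $z^n_k$ and summing bounds the expected loss. Sharpness follows from Theorem~\ref{thm:main}.
\end{proof}

In terms of choice models, on any finite set of utility vectors, a translation invariant rule with substitutes contains an additive random utility model as a mixture component of weight $2/K$. No larger weight can be guaranteed.

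\subsection{Extension to Cyclically Monotone Maps}\label{sec:cyclic}
A map is cyclically monotone if it selects subgradients of a convex function. We consider this condition first in place of Definition~\ref{def:mono} and then in addition to it.

On its own, it gives no finite factor for $K=3$, as the pricing examples \cite{briest,hart} suggest. For $0<\eta\leq1/4$, take equally weighted scores $(0,\eta,-1)$ and $(\eta,0,-2)$ with labels $1$ and $2$. They conflict, so every threshold has error at least $1/2$. At these points, the convex function
\begin{align*}
\max\{(1-4\eta)x_1+4\eta x_3+6\eta,\ x_2\}
\end{align*}
has gradients $(1-4\eta,0,4\eta)$ and $e_2$, for an error of $2\eta$.

Imposing both conditions improves the factor in Theorem~\ref{thm:linear} by less than a factor of two.

\begin{theorem}\label{thm:cyclic}
There are a monotone and cyclically monotone map $C$ and a data set with $Z(C)>0$ on which every hard monotone map has linear loss at least $\frac{K+2}4Z(C)$.
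\end{theorem}
\begin{proof}
Let $r=\lceil K/2\rceil$. Let $C(x)$ be uniform on the $r$ largest scores, with ties resolved by index. This map is monotone. It is also a subgradient of the mean of the $r$ largest scores, which is convex.

For each $k$, include the score vector $e_k$, with loss $1$ for class $k$. For each $A\subseteq[K]$ of size $r$, include its indicator vector $1_A$, with loss $K$ for each class outside $A$. All other losses are zero, so $Z(C)=K/r$.

A hard monotone map with loss below $K$ predicts some $k\in A$ at every $1_A$. Since $1_A\preceq_ke_k$, it then predicts $k$ at $e_k$. The set of such classes meets every $A$, so it has at least $K-r+1$ members. Every hard monotone map therefore has loss at least $K-r+1$. Finally, $r(K-r+1)/K\geq(K+2)/4$.
\end{proof}

\section{Finding an Optimal Threshold Sequentially}
In this section, we turn to the second result of \cite{gg}. We fix $K\geq3$ and weight the samples equally. Implicit constants may depend on $K$.

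\subsection{Comparison Model}
\begin{definition}\label{def:comp}
A \emph{comparison} returns the sign of \eqref{eq:cycle} for any distinct classes and any samples, whatever their labels and with repetitions allowed. A comparison algorithm accesses the scores only in this way. Reading labels and all other computation are free.
\end{definition}
For $K=2$, this is the usual comparison of two scalar scores, which is the only access to the scores needed in \cite{gg}.

\subsection{Encoding Intervals by Samples}
Read class indices modulo $K$. For each $k$, let $\mathcal I_k$ be a finite family of disjoint intervals $[u,v]\subseteq[-W,W]$ with $u<v$. Let $P$ be the total number of intervals. For each $[u,v]\in\mathcal I_k$, create two samples:
\begin{itemize}
\item one with label $k$, $x_k=0$ and $x_{k+1}=u$;
\item one with label $k+1$, $x_k=0$ and $x_{k+1}=v$.
\end{itemize}
All other scores, called \emph{fillers}, are any numbers below $-KW$.

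\begin{lemma}\label{lem:gadget}
If a threshold is correct on at least $P+K$ samples, then there are points $d_k\in\bigcup\mathcal I_k$ with $\sum_kd_k=0$. The converse holds if the points are interior to their intervals.
\end{lemma}
\begin{proof}
Given $b$, put $d_k=b_k-b_{k+1}$. Both samples of $[u,v]\in\mathcal I_k$ can be correct only if $u\leq d_k\leq v$. For each $k$, this holds for at most one interval. Reaching $P+K$ thus requires such an interval for every $k$.

Conversely, choose $b$ with $b_k-b_{k+1}=d_k$. The biases differ by at most $KW$, so no filler is a maximizer. Every $[u,v]\in\mathcal I_k$ has $d_k>u$ or $d_k<v$, so at least one of its samples is correct. Both are correct for the interval containing $d_k$.
\end{proof}

\subsection{Complexity Analysis}
The lower bound follows the adversary method of Erickson \cite{erickson}, in which each of many tests can be flipped without affecting the others.

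\begin{lemma}\label{lem:lower}
Let $N=2K(2Kh+1)$ for an integer $h\geq1$. A comparison algorithm that computes $\Eh$ with probability at least $2/3$ on every input makes at least $h^{K-1}/3$ expected comparisons on some input of size $N$.
\end{lemma}
\begin{proof}
Let $\delta=1/(4K)$ and $W=Kh+1$. In the base input, every $\mathcal I_k$ consists of the intervals $[i+\delta,i+2\delta]$ for the integers $|i|\leq Kh$. The fillers are $-2^pG$, where $G>2KW$ and each filler has its own integer $p\geq1$. Any sum of one point from each family is an integer plus a number in $[1/4,1/2]$. By Lemma~\ref{lem:gadget}, fewer than $P+K$ samples can be correct.

There are at least $h^{K-1}$ integer vectors $a$ with $|a_k|\leq Kh$ and $\sum_ka_k=0$. In \emph{variant} $a$, we move the endpoint $a_k+\delta$ of $\mathcal I_k$ to $a_k-\delta/K$, for every $k$. Taking $d_k=a_k$ shows that $P+K$ samples can now be correct. Hence, $\Eh$ changes.

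We next find the comparisons that distinguish the base input from variant $a$. If two cyclically consecutive samples in \eqref{eq:cycle} are equal, their terms merge and the cycle shortens. We may therefore assume that consecutive samples differ, unless the sum is identically zero. Each score entry then occurs at most once. There are three cases.
\begin{enumerate}
\item A filler occurs. The fillers contribute a nonzero multiple of $G$, and the other entries contribute at most $2KW$ in absolute value. The sign is unchanged.
\item No filler occurs and $r=2$. We are comparing two endpoints in one family, whose order is unchanged.
\item No filler occurs and $r\geq3$. Consecutive classes are adjacent modulo $K$, so the cycle is $1,\ldots,K$ or its reverse. Up to sign, \eqref{eq:cycle} is a sum of one endpoint from each family. Unless all $K$ are moved endpoints, their offsets from the integers sum to a number in $[\delta/K,1/2]$ in both inputs, and the sign is unchanged.
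\end{enumerate}
Thus, each comparison distinguishes at most one variant from the base input. Run the algorithm on the base input and on variant $a$ with the same random bits. The runs agree until a distinguishing comparison is made, and their outputs differ with probability at least $1/3$. Summing over $a$ proves the bound on the base input.
\end{proof}

\begin{lemma}\label{lem:update}
When sample $N$ arrives, $O(N^{K-2})$ comparisons suffice to update $\Eh$ and a largest set of samples that one threshold classifies correctly.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:conflict} and~\ref{lem:feasible}, it suffices to find all conflicts containing the new sample. For each pair of classes $k,j$, keep the samples sorted by $x_k-x_j$, with ties recorded. Insertion takes $O(\log N)$ comparisons and settles the case $r=2$.

For $r\geq3$, fix a cycle of classes, put $n_1=N$, and choose $n_2,\ldots,n_{r-2}$ in one of $N^{r-3}$ ways. As $n_{r-1}$ and $n_r$ run through their sorted lists, \eqref{eq:cycle} forms a matrix with sorted rows and columns. Walking along the boundary of its nonpositive entries takes at most $2N$ comparisons. Summing over the cycles, which have $r\leq K$, gives the bound.
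\end{proof}

\begin{theorem}\label{thm:time}
For fixed $K\geq3$, maintaining $\Eh$ takes $\Theta(N^{K-2})$ amortized comparisons per sample.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:update}. For the lower bound, insert the samples of Lemma~\ref{lem:lower} one at a time.
\end{proof}

The exponent is specific to Definition~\ref{def:comp}. For unrestricted algorithms, we have a reduction instead. The $K$-SUM problem asks whether one can pick one integer from each of $K$ sets so that the sum is zero. Replace each integer $a$ by the interval $[a-\frac1{2K},a+\frac1{2K}]$. By Lemma~\ref{lem:gadget}, the answer is yes exactly when an optimal threshold is correct on $P+K$ samples. Logarithmic update time for three classes would therefore solve 3SUM in $O(N\log N)$ time.

\section{Conclusion}
We have shown that the optimality of thresholds among monotone maps holds only for two classes, and that the exact worst-case loss for $K$ classes is given by \eqref{eq:F}. In the comparison model, logarithmic updates are also possible only for two classes. Two questions remain open. One is the worst ratio for the plain classification error when the map must be both monotone and cyclically monotone, since Theorem~\ref{thm:cyclic} uses general losses. The other is the worst ratio when both soft and hard maps may depend on the common level of the scores as well as on their margins.

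\end{document}
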